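# On Non-stationary Bandits with a Slowly-moving Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits whose rewards are arbitrary, though fixed in advance, and whose benchmark arm moves slowly in a metric on the arms. No convexity, unimodality or continuity links the rewards to the metric. We determine the minimax regret for every finite metric, up to logarithmic factors. Against benchmarks of path length $P$ it is $\min\{T,\sqrt{(K+\kappa P)T}\}$, where $\kappa$ is the local density of the metric. On a line this is $\sqrt{(K+P)T}$, whereas counting switches gives $\sqrt{KPT}$. We also determine the rate for benchmarks that alternate among several moving locations. One polynomial-time algorithm attains all these rates without knowing any parameter of the benchmark. For Lipschitz bandits on $[0,1]^d$ we obtain the optimal rate $(1+P)^{1/(d+2)}T^{(d+1)/(d+2)}$. The proof combines a boosting lemma for bandits with a branching search that pays for its exploration out of its own gains.

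## 1 INTRODUCTION

Low dynamic regret is possible only if something about a bandit changes slowly. The classical models restrict the number of switches (Auer et al., 2002; Garivier and Moulines, 2011) or the total variation of the mean rewards (Besbes et al., 2014). Krishnamurthy and Gopalan (2021) asked whether a learner benefits when change is gradual. They limited the drift of each mean to $\delta$ per round and found no benefit in the worst case: the minimax regret is that of the variation budget $\delta T$. They also proved an instance-dependent bound for two arms, and asked for such bounds beyond the drift-limited model.

In many applications, what changes gradually is the *position of the best arm*. A good price or carrier frequency tends to lie near an earlier good one, even when the rewards fluctuate wildly. In convex problems this is measured by the path length of the benchmark (Zinkevich, 2003), and gradients show where the optimum has gone. Without convexity nothing points to it. It may give no signal for long periods, and other arms may act as decoys. The available guarantees therefore treat every move, however short, as a switch to any of the $K$ arms.

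We show that gradual movement brings a polynomial benefit, and we determine its size. Our contributions are as follows.

1. We prove a boosting lemma (Lemma 1). Suppose a learner can recover a $1/\mathrm{polylog}$ fraction of the regret of any given baseline at an additive cost $c$. Then it can be converted into a learner with regret $\widetilde O(c)$.

2. We give an algorithm whose regret against every arm sequence is controlled by the *movement profile* of that sequence (Theorem 1). This yields an instance-dependent dynamic regret bound with no restriction on the rewards.

3. For every finite metric, every movement budget and every number of moving locations, we show that the algorithm is minimax optimal up to logarithmic factors (Theorems 2 and 3).

4. For non-convex Lipschitz bandits in any dimension, we show that a path of length $P$ costs no more than $P$ abrupt switches, up to logarithmic factors (Theorem 4).

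### 1.1 Related Work

EXP3.S has regret $\widetilde O(\sqrt{KST})$ against sequences with $S$ constant segments when $S$ is known (Auer et al., 2002). For dynamic regret, prior knowledge was removed by Auer et al. (2019) and Suk and Kpotufe (2022), and Suk (2024) treats smooth drift. Zhang (2026) obtained $\widetilde O(\sqrt{KST})$ for all $S$ at once against an oblivious adversary. Marinov and Zimmert (2021) had shown this to be impossible against an adaptive one. None of these bounds improves when the switches are short.

Benchmarks that return to a small set of arms go back to Bousquet and Warmuth (2002). With bandit feedback they were studied by Zheng et al. (2019) for sparse losses and by Azizi et al. (2022) for sequences of tasks. In those works the set does not move.

Path-length bounds under bandit feedback are known for convex losses (Zhao et al., 2021), and Combes and Proutiere (2014) follow a moving optimum under unimodality. For Lipschitz rewards, existing bounds use the drift of the rewards (Slivkins, 2014) or the number of significant shifts (Nguyen et al., 2025). Koren et al. (2017) use a metric to charge the learner's movement against a static benchmark, which is a different problem.

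Our closest technical source is Zhang (2026). That work searches dyadic intervals for improvements over a reference learner, uses a prior concentrated on the reference, and pays for exploration with the improvements found. We use all three ideas. Stacking weak learners is the principle of online boosting (Beygelzimer et al., 2015; Brukhim and Hazan, 2021). An earlier learner serves as an extra arm in Hadiji (2019) and Zhu and Nowak (2020). Our search weights decay harmonically in space, as in Kleinberg (2001), and in time, as in Bousquet and Warmuth (2002). To our knowledge, the boosting lemma and the search tree are new.

## 2 SETTING AND PRELIMINARIES

There is a set $\mathcal A$ of $K\ge2$ arms and a horizon $T\ge2$. Pulling arm $a$ in round $t$ gives a reward in $[0,1]$ with mean $\mu_{a,t}$. The reward distributions are fixed in advance, and rewards are independent across rounds. Deterministic rewards are allowed, so the model includes the oblivious adversary. The notation $\widetilde O$ hides a fixed power of $\log(KT)$.

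**Definition 1 (Regret).** The regret of an algorithm against a sequence $u\in\mathcal A^T$ is
$$R(u)=\sum_{t=1}^T\big(\mu_{u_t,t}-\mathbb E[\mu_{\mathrm{Alg}(t),t}]\big).$$
Its dynamic regret is $R^*=\max_uR(u)$. We write $\mu^*_t=\max_a\mu_{a,t}$.

A *segment* of $u$ is a maximal interval on which $u$ is constant.

**Definition 2 (Cover).** A cover of $u$ consists of integers $1\le n\le S$ and $n$ arm sequences $z^1,\dots,z^n$, called *pointers*. We require that $u$ has at most $S$ segments and that $u_t\in\{z^1_t,\dots,z^n_t\}$ for all $t$.

With one pointer, the pointer is $u$ itself. With several, $u$ may jump among them while each moves slowly, as in the $k$-server problem.

**Movement profile.** A *hierarchy* is a chain of successively finer partitions $\mathcal P_0,\dots,\mathcal P_H$ of $\mathcal A$ into *clusters*. Here $\mathcal P_0=\{\mathcal A\}$, and $\mathcal P_H$ consists of singletons. A cluster is *occupied* in a round if it contains a pointer. Given a cover, define:

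- $N_j$ as $n$ plus the number of times a pointer changes its cluster in $\mathcal P_j$, with $N_{H+1}=\infty$;
- $V_j$ as the number of arms in occupied clusters of $\mathcal P_j$, averaged over the $T$ rounds.

We call $(N_j,V_j)_j$ the movement profile. The *complexity* of $u$ is
$$\mathcal C(u)=\min_{\text{covers}}\ \max_{0\le j\le H}\ \min\{S,N_{j+1}\}\,V_j .$$
Informally, each move at one scale is charged the number of arms in play at the next coarser scale. For any cover, the maximum lies between $\max\{nK,S\}$ and $KS$.

**Metric classes.** Let $\rho$ be a metric on $\mathcal A$. Let $\mathcal U(n,P,S)$ be the set of sequences that have a cover with parameters $n,S$ whose pointers travel a total distance of at most $P$. Let $\mathrm{vol}_n(r)$ be the largest number of arms in a union of $n$ sets of diameter at most $r$. With the convention $P/0=\infty$, also when $P=0$, put
$$G(n,P,S)=\sup_{r\ge0}\ \min\{S,\ n+P/r\}\,\big(\mathrm{vol}_n(r)-1\big).$$

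## 3 ALGORITHM DESCRIPTION

Our algorithm, Bloodhound, takes $T$ and a hierarchy as input. Put $L=\lceil10^4\log_2(KT)\rceil$. The analysis also holds for any larger integer $L$.

An *improver* is a bandit algorithm that is shown a baseline arm $y_t$ before it acts in round $t$. Its *gain* is $\sum_t(\mathbb E[\mu_{\mathrm{Alg}(t),t}]-\mu_{y_t,t})$. Bloodhound is Algorithm 1 with $\theta=L^{-3}$ and with Algorithm 2 as the improver.

> **Algorithm 1: Boost**
>
> Start $m=\lceil2\theta^{-1}\ln T\rceil$ independent copies of the improver. Let $p$ be the distribution on $[m]$ with $p_i\propto(1-\theta/2)^{m-i}$. In round $t$:
>
> 1. Let $I^0_t$ be a fixed arm. For $i=1,\dots,m$, copy $i$ receives the baseline $I^{i-1}_t$ and proposes an arm $I^i_t$.
> 2. Draw $\sigma_t\sim p$ independently, and pull $I_t^{\sigma_t}$.
> 3. Report the reward to copy $\sigma_t$. Report reward $0$ to every other copy.

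The improver guesses a block length $\ell$ and an advantage $g$. In each block it lists some arms, tries to profit from them, and tests whether they beat the baseline by about $g$.

> **Algorithm 2: Improve**
>
> Draw $\ell$ and $g$ independently and uniformly from the powers of two in $[T]$. Call the pair *admissible* if $L^2\sqrt\ell\le g\le\ell$. If it is not admissible, always pull the baseline. Otherwise set
> $$M=\lfloor T/\ell\rfloor,\quad q=\frac{L^2\ell}{g^2},\quad Q=\Big\lfloor\frac1{4q}\Big\rfloor,\quad \alpha=\frac{g^2}{L^6\ell},\quad w_0=\min\Big\{M,\sqrt{MK/\alpha}\Big\}.$$
> Block $b\in[M]$ consists of rounds $(b-1)\ell+1,\dots,b\ell$. In each block:
>
> 1. Obtain an ordered list of arms from the search tree below, and keep at most its first $Q$ entries. Entry $k$ occupies *slot* $k$ and starts with score $0$.
> 2. Label each round independently. The label is "exploit" with probability $1/2$, each of $(k,+)$ and $(k,-)$, for $k\le Q$, with probability $q$, and "idle" otherwise.
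> 3. On exploit rounds, run a fresh EXP3 with rate $\eta=L/g$. Its options are the entries, each with initial weight $T^{-3}$, and "pull the baseline", which has the remaining weight.
> 4. On a round $(k,+)$, pull entry $k$ and add the reward to its score. On a round $(k,-)$, pull the baseline and subtract the reward from that score. Stop this test once the score is below $-2Lqg$.
> 5. An entry *passes* if its test was not stopped and its final score is at least $3qg/4$. The block is *won* if some entry passes. The *winner* is the first such entry in the list.
>
> In every round not covered by these rules, pull the baseline.

**The search tree.** The tree starts as a root at depth $0$. It gains one *leaf*, meaning a node at depth $D=\lceil\log_2T\rceil$, for each block won. The *weight* $w_f$ of a node $f$ is the number of leaves in its subtree, plus $w_0$ if $f$ is the root. Every node other than the root has a label $(b_f,a_f)$. Let $\nu(a,a')$ be the size of the smallest cluster containing both $a$ and $a'$.

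At the start of block $b$, each node $f$ of depth less than $D$ lists each arm $a$ independently, with probability
$$\min\Big\{1,\frac{\alpha w_f}{MK}\Big\}\ \text{ for the root},\qquad \min\Big\{1,\frac{\alpha w_f}{(b-b_f)\,\nu(a_f,a)}\Big\}\ \text{ otherwise}.\tag{1}$$

A node lists its arms in a fixed order. The lists are concatenated in *post-order*: first the subtrees of a node's children, oldest child first, and then the node itself. An arm may appear more than once.

If the winner of block $b$ is an arm $a$ listed by $f$, we attach to $f$ a new path of nodes down to depth $D$. All nodes on this path have the label $(b,a)$.

## 4 THEORETICAL GUARANTEES

Our first result holds for every instance and every hierarchy.

**Theorem 1 (Instance-dependent regret bound).** *Bloodhound satisfies $R(u)\le L^{14}\sqrt{\mathcal C(u)T}$ for every $u\in\mathcal A^T$. Consequently,*
$$R^*\le\min_{u}\Big\{\sum_{t=1}^T(\mu_t^*-\mu_{u_t,t})+L^{14}\sqrt{\mathcal C(u)T}\Big\}.$$

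Given a metric, we run Bloodhound on a random hierarchy constructed in Appendix B.

**Theorem 2 (Minimax upper bound).** *For every finite metric there is a polynomial-time algorithm, given only the metric and $T$, with the following property. On every instance, for all $1\le n\le S$, all $P\ge0$ and all $u\in\mathcal U(n,P,S)$,*
$$R(u)=O\Big(\log^{15}(KT)\,\sqrt{G(n,P,S)\,T}\Big).$$

**Theorem 3 (Minimax lower bound).** *Fix a finite metric, $1\le n\le S$ and $P\ge0$. For every algorithm there is a Bernoulli instance that has a sequence of optimal arms in $\mathcal U(n,P,S)$ and on which*
$$R^*=\Omega\Big(\min\big\{T,\sqrt{G(n,P,S)\,T}\big\}\Big).$$

The constants in both theorems are absolute. The method also covers continuous arm sets.

**Theorem 4 (Lipschitz bandits).** *Let the arm set be $[0,1]^d$ with the sup norm, and let each $a\mapsto\mu_{a,t}$ be $1$-Lipschitz. One algorithm, given only $T$ and $d$, satisfies*
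$$R(u)\le \mathrm{polylog}(T)\,(1+P)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}$$
*for every $P$ and every $u$ of path length at most $P$. For $0\le P\le T$, every algorithm has $R^*=\Omega\big((1+P)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\big)$ on some instance with a sequence of optimal arms that moves at most $P/T$ per round.*

**Discussion.** Take $n=1$ and $S=T$, so that only the path length is constrained. Define
$$\kappa=\max_{U\subseteq\mathcal A,\ |U|\ge2}\frac{|U|-1}{\mathrm{diam}(U)},$$
the local density familiar from the graph bandwidth problem (Feige, 2000). Each term in the definition of $G$ is at most $K+\kappa P$. Taking $r=\mathrm{diam}(\mathcal A)$, and then the diameter of a set attaining $\kappa$, gives $G\ge\max\{K-1,\min\{T,\kappa P\}\}$. The minimax regret is therefore
$$\widetilde\Theta\Big(\min\big\{T,\sqrt{(K+\kappa P)T}\big\}\Big).$$

The table gives examples, omitting logarithms and the cap at $T$.

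| Benchmark | Bound from counting switches | Minimax regret |
|---|---|---|
| Path of length $P$ on $\{1,\dots,K\}$ | $\sqrt{K(1+P)T}$ | $\sqrt{(K+P)T}$ |
| Path of length $P$ on a cubic grid in $\mathbb Z^d$, $d$ fixed | $\sqrt{K(1+P)T}$ | $\sqrt{(K+K^{1-1/d}P)T}$ |
| Working set of $n\ge2$ arms with $P$ replacements, $n\le K$, $n+P\le S$ | $\sqrt{KST}$ | $\sqrt{((n+P)K+nS)T}$ |
| Lipschitz rewards on $[0,1]$, path length $P\ge1$ | $P^{1/4}T^{3/4}$ | $P^{1/3}T^{2/3}$ |

On a line with $K=P=\sqrt T$, counting switches gives a vacuous bound, while the true rate is $T^{3/4}$. For the uniform metric and one pointer we recover the rate of Zhang (2026), with more logarithms.

Under a drift limit $\delta$, let $u$ reselect the optimal arm every $\lceil(K/\delta^2)^{1/3}\rceil$ rounds. Theorem 1 then gives $\widetilde O(\sqrt{KT}+T(K\delta)^{1/3})$ without knowledge of $\delta$. The bound is smaller when nearly optimal arms can be followed along a simpler path. It never falls below $\sqrt{KT}$, so it does not reproduce the logarithmic regime that Krishnamurthy and Gopalan obtain from a known, very small $\delta$.

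## 5 PROOF SKETCHES

Complete proofs are in Appendices A–D.

**Proof sketch for Theorem 1.** Each copy in Algorithm 1 removes a fraction $\theta$ of its predecessor's regret. Early copies are poor, but they are played exponentially rarely. No copy influences its own baseline, so each faces a fixed instance. It therefore suffices to recover a small fraction of the regret of a fixed baseline.

If the baseline has large regret, then for some $(\ell,g)$ there are many blocks in which $u$ beats it by $g$. Listing the arm of $u$ in such a block wins the block. A win earns order $g$, which pays for all the exploration that it later triggers through (1).

It remains to win many blocks. A first win starts a search nearby. If that search does well, its parent becomes heavy enough to search a wider and longer region, and so on. Decoys can divert this process, and the post-order is what controls them. An older subtree never depends on a younger one, so every new subtree faces a fixed environment. A block taken by an older sibling still adds to the parent's weight. We show that the blocks lost at the different depths *add up*. A constant-factor loss at each depth would destroy the polylogarithmic bound.

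**Proof sketch for Theorem 2.** In a random partition into clusters of diameter $r$, the pointers change cluster $\widetilde O(P/r)$ times in expectation. At any time, the occupied clusters contain at most $\mathrm{vol}_n(r)$ arms. Hence $\mathbb E[\mathcal C(u)]=\widetilde O(G)$.

**Proof sketch for Theorems 3 and 4.** The movement budget allows about $\min\{S,n+P/r\}$ independent hard problems on $\mathrm{vol}_n(r)$ arms. For Lipschitz rewards, the improver also guesses a grid. A wrong guess costs no more than the stationary rate.

## 6 CONCLUSION

Slow movement of the optimum can be exploited with no shape assumption on the rewards. The benefit is determined by how many arms fit into sets of each diameter. Our guarantees are in expectation, and the constants and logarithmic powers make the algorithm unsuitable for practice. Finding the exact logarithmic factors remains open, as does the rate against an adaptive adversary when $P$ is known.

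## A Proof of Theorem 1

We use the following standard fact. Let $\xi$ be a finite sum of adapted indicators, and let $\bar\xi$ be the sum of their conditional means. Then each of
$$\xi\le2\bar\xi+L,\qquad \xi\ge\bar\xi/2-L\tag{2}$$
fails with probability at most $e^{-L}$. Indeed, $e^{\xi-2\bar\xi}$ and $e^{\bar\xi/2-\xi}$ have expectation at most $1$.

For a fixed baseline $y$, write $R_y(u)=\sum_t(\mu_{u_t,t}-\mu_{y_t,t})$.

### A.1 Boosting

**Lemma 1 (Boosting).** *Fix any arm set, a sequence $u$, $\theta\in(0,1)$ and $c\ge0$. Suppose that an improver has gain at least $\theta R_y(u)-c$ on every instance and for every fixed baseline $y$. Then Algorithm 1 has*
$$R(u)\le\lceil2\theta^{-1}\ln T\rceil\,(1+2c/\theta).$$

*Proof.* Let $R_i=\mathbb E\sum_t(\mu_{u_t,t}-\mu_{I^i_t,t})$, so that $R_0\le T$. Condition on the whole sequence $\sigma$, and on the randomness and rewards of copies $1,\dots,i-1$. Copy $i$ then has a fixed baseline and faces a fixed instance with means $\mathbb 1\{\sigma_t=i\}\mu_{a,t}$. The hypothesis gives
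$$\mathbb E\sum_{t:\sigma_t=i}(\mu_{u_t,t}-\mu_{I^i_t,t})\le(1-\theta)\,\mathbb E\sum_{t:\sigma_t=i}(\mu_{u_t,t}-\mu_{I^{i-1}_t,t})+c .$$
The draw $\sigma_t$ is independent of the proposals in round $t$. So this reads $p_iR_i\le(1-\theta)p_iR_{i-1}+c$.

Put $\beta=1-\theta/2$. Then $p_i\le\beta^{m-i}$, $p_i/p_k=\beta^{k-i}$ and $1-\theta\le\beta^2$. Unrolling the recursion gives
$$p_iR_i\le p_i(1-\theta)^iT+c\sum_{k=1}^i(1-\theta)^{i-k}\frac{p_i}{p_k}\le\beta^mT+c\sum_{k=1}^i\beta^{i-k}\le1+\frac{2c}\theta .$$
Finally, $R(u)=\sum_ip_iR_i$. ∎

### A.2 The search tree wins many blocks

Fix $u$, a cover attaining $\mathcal C=\mathcal C(u)$, and an admissible pair $(\ell,g)$. Let $\mathcal M$ be a set of $Z\le S$ blocks such that $u$ equals a single arm $v_b$ throughout each $b\in\mathcal M$.

A *table* assigns "pass" or "fail" to every triple consisting of a block, a slot $k\ge1$ and an arm. It *marks* $b\in\mathcal M$ if $v_b$ passes in every slot of block $b$. In this subsection, lists are not truncated and outcomes are read from a fixed table. The only randomness is in the coins used for (1).

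**Lemma 2.** *Suppose that the table marks every block of $\mathcal M$ and that $gZ\ge L^7\sqrt{\mathcal CT}$. Then at least $Z/2$ blocks are won, with probability at least $1-L^2e^{-L}$.*

*Proof.* Since $\mathcal C\ge K$, we have $\sqrt{MK/\alpha}\le L^3\sqrt{KT}/g\le Z/L^4\le M$. Hence
$$w_0^2=MK/\alpha,\qquad w_0\le Z/L^4 .$$
If $w_0\le1$, the root lists every arm in every block, and all of $\mathcal M$ is won. So assume $w_0>1$, which gives $Z>L^4$. Set
$$\lambda=L^2,\qquad F_i=n(2\lambda)^i\quad(i\ge0),\qquad s_0=0,\qquad s_i=\frac{Z}{\lambda F_i}\quad(i\ge1).$$
Let $h$ be the least $i\ge1$ with $s_i\le1$. Then $h\le D\le10^{-4}L$. Put $j(0)=0$. For $i\ge1$, let $j(i)$ be the largest $j\le H$ with $N_j\le F_i/2$. It exists because $N_0=n$, and it is nondecreasing in $i$.

**Step 1: Groups.** We partition $\mathcal M$ into *groups* at each level $i=0,\dots,h$. The only level-$0$ group is $\mathcal M$.

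Given a group $\Gamma$ at level $i<h$, cut it in time order into at most $\lambda$ consecutive *parts*, each of size at most $\lceil|\Gamma|/\lambda\rceil$. Then divide each part into level-$(i+1)$ groups, called the *subgroups* of $\Gamma$. Two blocks $b,b'$ of a part are in the same subgroup if $v_b$ and $v_{b'}$ lie in one cluster of $\mathcal P_{j(i+1)}$, and this cluster is occupied in every round between the starts of the two blocks.

A group $\Gamma$ at level $i\ge1$, with cluster $U$, has *volume* $v(\Gamma)=|U|(\max\Gamma-\min\Gamma)$. The level-$0$ group has volume $MK$.

**Claim 3.** *For $0\le i<h$, there are at most $\min\{F_i,Z/\lambda\}$ groups at level $i$. Their total volume is at most $2\mathcal CT/(\ell F_i)$.*

*Proof of the claim.* For $i=0$ this follows from $Z\ge\lambda$ and $nK\le\mathcal C$.

Assign each $b\in\mathcal M$ to a pointer that is at $v_b$ when the block starts, and list each pointer's blocks in time order. A level-$i$ *run* is a maximal stretch of one such list that lies in a single level-$i$ group. There are at most $n=F_0$ runs at level $0$.

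Cutting into parts splits each run into at most $\lambda$ pieces. Consecutive blocks of a piece fall into different subgroups only if the pointer changes its cluster in $\mathcal P_{j(i+1)}$ between them. By induction, level $i+1$ has at most $\lambda F_i+N_{j(i+1)}\le F_{i+1}$ runs. Every group contains a run. For $1\le i<h$ we also have $s_i>1$, so $F_i<Z/\lambda$. This proves the count.

Distinct groups with the same level and the same cluster have disjoint time spans. Indeed, they come from different parents with a common cluster, from different parts of one parent, or from different periods of occupation. Induction handles the first case, and the other two are immediate. A group's cluster is occupied throughout its span. Hence the total volume at level $i$ is at most $TV_{j(i)}/\ell$.

For $1\le i<h$ we have $F_i<Z\le S$ and $F_i<2N_{j(i)+1}$. Therefore $F_iV_{j(i)}\le2\mathcal C$. ∎

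**Step 2: Fertile blocks.** For $i\ge1$, a *depth-$i$ search from $b$* starts with a single path of nodes at depths $i,\dots,D$, all labelled $(b,v_b)$. It follows the rules of the tree from block $b+1$ onward. The depth-$0$ search is the whole tree.

For $b\in X\subseteq\mathcal M$ and $1\le i\le h$, call $b$ *$i$-fertile in $X$* if the following holds. Under every table that marks the blocks of $X$ after $b$, the depth-$i$ search from $b$ has at least $s_i$ leaves by the end of block $\max X$, with probability at least $1-(h-i)\lambda e^{-L}$.

This probability is at least $1/2$. Fertility depends only on $X\cap[b,\infty)$, and it is preserved when $X$ is enlarged.

Put $s_i'=s_{i+1}$ for $i\ge1$, and $s'_0=\min\{s_1,w_0\}$. Define $A(\Gamma)=0$ for groups at level $h$. For a group at level $i<h$, define
$$x_\Gamma=\frac{8L\,v(\Gamma)}{\alpha s'_i},\qquad A(\Gamma)=s_i+\lambda x_\Gamma+L\Big\lceil\frac{|\Gamma|}\lambda\Big\rceil+\sum_{\Gamma'}A(\Gamma'),\tag{3}$$
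where $\Gamma'$ ranges over the subgroups of $\Gamma$. We prove the following statement by downward induction on $i=h,\dots,1$.

> $(\mathrm F_i)$ For every level-$i$ group $\Gamma$ and every $X\subseteq\Gamma$, at most $A(\Gamma)$ elements of $X$ fail to be $i$-fertile in $X$.

Statement $(\mathrm F_h)$ holds because a search starts with one leaf and $s_h\le1$.

**Step 3: A single part.**

**Claim 4.** *Let $0\le i<h$ and assume $(\mathrm F_{i+1})$. Let $\Gamma$ be a level-$i$ group and $X\subseteq\Gamma$. Run a depth-$i$ search with top node $f$, started from a block of $\Gamma$ if $i\ge1$. Suppose that the table marks the blocks of $X$ after the start. Let $\Pi$ be a part of $\Gamma$ that lies after the start, and let $w$ be the weight of $f$ just before $\Pi$. Outside an event of probability at most $e^{-L}$, if $w\ge s_i'$ then one of the following holds:*

*(a) the weight of $f$ is at least $2w$ at the end of $\Pi$;*

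*(b) at most $x_\Gamma+\sum_{\Gamma'\subseteq\Pi}A(\Gamma')$ blocks of $X\cap\Pi$ are not won.*

*Proof of the claim.* For $b\in X\cap\Pi$, call the subtrees of the children of $f$ born before block $b$ the *elders* of $b$. In block $b$ and in all later blocks, their entries come first in the list. Their entire evolution, including its future, is therefore determined by their own coins and the table.

Let $\mathcal F_b$ be generated by:

- all past and future coins of the elders of $b$;
- the coins of $f$ before block $b$;
- the coins of $f$ in block $b$ for the arms that precede $v_b$.

These $\sigma$-fields increase with $b$.

Let $\Gamma'$ be the subgroup containing $b$. Let $X_b$ be the set of blocks of $X\cap\Gamma'\cap[b,\infty)$ that the elders of $b$ do not win. Call $b$ an *opportunity* if $b\in X_b$, $b$ is $(i+1)$-fertile in $X_b$, and no arm that $f$ lists before $v_b$ passes in block $b$. This event belongs to $\mathcal F_b$.

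At an opportunity, (1) shows that $f$ lists $v_b$ with conditional probability at least $\pi=\min\{1,\alpha w/v(\Gamma)\}$. That entry is then the winner, and a child labelled $(b,v_b)$ is born.

The subtree of this child uses fresh coins. It evolves as a depth-$(i+1)$ search from $b$ under a modified table. In blocks won by the elders, everything fails. In other blocks, the slots are shifted by the number of the elders' entries. The modified table is $\mathcal F_b$-measurable and marks the blocks of $X_b$ after $b$.

By fertility, the child has at least $s_{i+1}$ leaves by the end of $\Pi$ with conditional probability at least $1/2$. Call this a *success* at $b$. It is $\mathcal F_{b'}$-measurable for every later $b'$. By (2), outside an event of probability $e^{-L}$,
$$\#\text{successes}\ \ge\ \tfrac\pi4\cdot\#\text{opportunities}-L.\tag{4}$$

Let $Y$ be the set of blocks of $X\cap\Pi$ that are not won. If $b$ is $(i+1)$-fertile in $Y\cap\Gamma'$, then $b$ is an opportunity. This is because $X_b\supseteq Y\cap\Gamma'\cap[b,\infty)$ and no entry passes in block $b$.

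Suppose that (b) fails. By $(\mathrm F_{i+1})$, more than $x_\Gamma$ opportunities are then not won. This forces $\pi<1$. By (4) and $w\ge s_i'$, there are at least $2Lw/s_i'-L\ge w/s'_i$ successes. Each adds at least $s_{i+1}\ge s'_i$ new leaves below $f$, so (a) holds. ∎

Weights lie between $1$ and $2T$, so alternative (a) occurs in fewer than $L$ parts.

**Step 4: Induction.** Let $1\le i<h$ and assume $(\mathrm F_{i+1})$. It suffices to show that every $X\subseteq\Gamma$ with $|X|>A(\Gamma)$ contains an element that is $i$-fertile in $X$. Applying this to the non-fertile elements of any set, and using monotonicity, gives $(\mathrm F_i)$.

Take the first part containing a block $b$ that is $(i+1)$-fertile in $X\cap\Gamma'$, for some subgroup $\Gamma'$. Such a part exists because $|X|>\sum_{\Gamma'}A(\Gamma')$. Each earlier part $\Pi$ contains at most $\sum_{\Gamma'\subseteq\Pi}A(\Gamma')$ elements of $X$.

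Run the depth-$i$ search from $b$ under any table that marks the later blocks of $X$. The subtree of the oldest child is a depth-$(i+1)$ search from $b$ under the same table. Except with probability $(h-i-1)\lambda e^{-L}$, the top node therefore has weight at least $s_{i+1}$ at the end of the part containing $b$.

Apply Claim 4 to all later parts, which adds at most $\lambda e^{-L}$ to the failure probability. Count as lost the whole part containing $b$ and every part in which (a) holds. There are at most $L$ such parts. The number of blocks of $X$ that are not won is then at most
$$L\lceil|\Gamma|/\lambda\rceil+\lambda x_\Gamma+\sum_{\Gamma'}A(\Gamma')=A(\Gamma)-s_i .$$
So more than $s_i$ blocks of $X$ are won, and $b$ is $i$-fertile in $X$.

**Step 5: The root.** The root always has weight at least $w_0\ge s'_0$. Apply Claim 4 with $i=0$ and $X=\mathcal M$ to all parts. With probability at least $1-\lambda e^{-L}$, at most $A(\mathcal M)$ blocks of $\mathcal M$ are not won.

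Unroll (3). By Claim 3, the groups at a level $i<h$ contribute
$$\sum_\Gamma\Big(s_i+L\Big\lceil\frac{|\Gamma|}{\lambda}\Big\rceil\Big)\le\frac Z\lambda+\frac{2LZ}\lambda\le\frac{3Z}L$$
and
$$\sum_\Gamma\frac{8\lambda L\,v(\Gamma)}{\alpha s_{i+1}}\le\frac{8\lambda L}{\alpha}\cdot\frac{2\mathcal CT}{\ell F_i}\cdot\frac{2\lambda^2F_i}{Z}=\frac{32L^{13}\mathcal CT}{g^2Z}\le\frac{32Z}L .$$
Using $s'_0$ in place of $s_1$ at the root adds at most $8\lambda L\,MK/(\alpha w_0)=8L^3w_0\le8Z/L$. Thus $A(\mathcal M)\le(35h+8)Z/L<Z/2$. This proves Lemma 2. ∎

### A.3 The gain of the improver

Fix a baseline $y$. It may use actions outside $\mathcal A$, as it will in Appendix D. For an interval $J$, put $\Delta_J(a)=\sum_{t\in J}(\mu_{a,t}-\mu_{y_t,t})$.

Fix an admissible pair $(\ell,g)$, and draw all rewards and round labels in advance. They determine the score that each arm would have in each slot $k\le Q$ of each block. They thus determine a table on these slots, independent of the tree's coins.

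Let $\mathcal E$ be the event that, for every block, slot, arm $a$ and prefix $J$ of the block, the unstopped score differs from $q\Delta_J(a)$ by less than $qg/4$. The centred increments are independent and bounded by $2$, and their total variance is at most $2q\ell$. We also have $Q\le T$. Bernstein's inequality gives
$$\mathbb P(\mathcal E^c)\le2KT^2\exp\Big(-\frac{(qg/4)^2}{4q\ell+qg/3}\Big)\le2KT^2e^{-L^2/70}\le e^{-L}.$$
On $\mathcal E$, the following hold for every block $J$.

- **(T1)** An arm $a$ that passes has $\Delta_J(a)>g/2$.
- **(T2)** If $\Delta_J(a)\ge g$, and $\Delta_{J'}(a)\ge-Lg$ for every prefix $J'$ of $J$, then $a$ passes in every slot.

Let $W$ be the number of blocks won.

**Lemma 5.** *Given an admissible pair, the gain is at least $g\,\mathbb E[W]/16-5\sqrt{KT}$. Under any fixed table, some list is truncated with probability at most $Te^{-L}$.*

*Proof.* **Number of entries.** The clusters containing an arm $a'$ are nested. So the $k$-th smallest value of $\nu(a',\cdot)$ is at least $k$, and $\sum_a1/\nu(a',a)\le1+\ln K$.

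A leaf created in block $b'$ has at most $D$ ancestors other than the root, and each has $b_f\le b'$. By (1), the conditional expected length of the list in block $b$ is at most
$$\frac{\alpha\,w_{\rm root}}M+\alpha(1+\ln K)\,D\sum_{b'<b,\ b'\text{ won}}\frac1{b-b'}.\tag{5}$$
This is at most $\alpha L^3/100$. Since $Q\ge1/(8q)=\alpha L^4/8\ge L^2/8$, inequality (2) gives the statement about truncation. Summing (5) over $b$ shows that the expected total number of entries is at most $\alpha\big(w_0+L^3\,\mathbb E[W]/100\big)$.

**Gain in one block.** Condition on the past and on a list of $k\ge1$ entries for a block $J$. An empty list gives gain $0$.

The expected gain from the rounds of one test equals its expected stopped score. That score is at least $-2Lqg-1\ge-3L^3\ell/g$.

For EXP3 we use importance-weighted estimates of the losses, where loss is one minus reward. With $k+1$ options and at most $\ell$ rounds, its expected regret to an option of initial weight $\omega$ is at most
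$$\eta^{-1}\ln(1/\omega)+\eta(k+1)\ell/2 .$$
This is the standard bound (Lattimore and Szepesvári, 2020, Chapter 11), with the initial weight $\omega$ in place of the uniform one.

The regret to the baseline is therefore at most $2Lk\ell/g$. The regret to an entry is at most $g/8+Lk\ell/g$. On the exploit rounds, an arm $a$ has expected advantage $\Delta_J(a)/2$ over the baseline. So the expected gain in the block is at least
$$\frac g8\,\mathbb 1\{\text{some entry }a\text{ has }\Delta_J(a)\ge g/2\}-\frac{4L^3\ell}g\,k .$$

By (T1), on $\mathcal E$ the indicator equals $1$ in every block that is won. Summing over blocks, the gain is at least
$$\frac g8\big(\mathbb E[W]-Te^{-L}\big)-\frac{4gw_0}{L^3}-\frac{g\,\mathbb E[W]}{25}.$$
Since $gw_0\le L^3\sqrt{KT}$, the lemma follows. ∎

**Lemma 6.** *For every instance, fixed baseline $y$ and sequence $u\in\mathcal A^T$, Algorithm 2 has gain at least*
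$$\Big(L^{-3}R_y(u)-L^7\sqrt{\mathcal C(u)T}\Big)_+-5\sqrt{KT}.$$

*Proof.* Consider a segment $I$ of $u$, with arm $a$. Let $\gamma$ be the maximum of $\Delta_{I'}(a)$ over subintervals $I'\subseteq I$. The segment contributes at most $\gamma$ to $R_y(u)$. The segments with $\gamma<L^3\sqrt{|I|}$ together contribute at most $L^3\sqrt{ST}\le L^3\sqrt{\mathcal CT}$.

For any other segment, split a maximising subinterval into at most $2(\log_2T+1)\le L/2$ dyadic intervals. One of them, $J$, has $\Delta_J(a)\ge2\gamma/L$. Let $\ell=|J|$, and let $g$ be the power of two in $[\gamma/L,2\gamma/L)$. Then
$$L^2\sqrt\ell\le g\le\Delta_J(a)\le\ell .$$
So $(\ell,g)$ is admissible, and $J$ is one of its blocks. Every prefix $J'$ of $J$ satisfies $\Delta_{J'}(a)=\Delta_J(a)-\Delta_{J\setminus J'}(a)\ge-\gamma\ge-Lg$. Thus (T2) applies to $J$ and $a$.

Let $Z_{\ell,g}\le S$ be the number of segments assigned to the pair $(\ell,g)$. Then
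$$R_y(u)\le L^3\sqrt{\mathcal CT}+L\sum_{\ell,g}gZ_{\ell,g}.\tag{6}$$

Suppose that the pair $(\ell,g)$ is drawn and that $gZ_{\ell,g}\ge L^7\sqrt{\mathcal CT}$. Extend the table by letting everything pass in slots beyond $Q$. On $\mathcal E$, it marks the $Z_{\ell,g}$ chosen blocks. The actual tree agrees with the untruncated one until a list is truncated. By Lemmas 2 and 5, $W\ge Z_{\ell,g}/2$ with probability at least $1-(1+L^2+T)e^{-L}\ge1/2$.

So for every pair, the conditional gain is at least
$$\tfrac1{64}\big(gZ_{\ell,g}-L^7\sqrt{\mathcal CT}\big)_+-5\sqrt{KT}.$$
This includes the inadmissible pairs, for which $Z_{\ell,g}=0$. There are at most $L^2/64$ pairs. Averaging over them, the gain is at least
$$\Big(L^{-2}\sum_{\ell,g}gZ_{\ell,g}-\tfrac1{64}L^7\sqrt{\mathcal CT}\Big)_+-5\sqrt{KT}.$$
Now apply (6). ∎

**Completing the proof.** By Lemma 6, the hypothesis of Lemma 1 holds with $\theta=L^{-3}$ and $c=2L^7\sqrt{\mathcal C(u)T}$. The number of copies is $m\le L^4/1000$. Hence
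$$R(u)\le m\big(1+4L^{10}\sqrt{\mathcal C(u)T}\big)\le L^{14}\sqrt{\mathcal C(u)T}.$$
The bound on $R^*$ follows from $R^*=R(u)+\sum_t(\mu^*_t-\mu_{u_t,t})$. ∎

## B Proof of Theorem 2

We use the following result of Bartal (1996). For every $K$-point metric and every $r>0$, one can sample in polynomial time a partition into sets of diameter at most $r$ that separates any two points $a,a'$ with probability $O(\log K)\,\rho(a,a')/r$.

Let $r_j=2^{-j}\mathrm{diam}(\mathcal A)$, and let $r_{\min}$ be the smallest positive distance. Let $H$ be the least index with $r_H<r_{\min}$. Sample such a partition at each of the scales $r_1,\dots,r_H$, and let $\mathcal P_j$ be the common refinement of the first $j$ of them. Run Bloodhound on this hierarchy. Each search tree has at most $1+DT$ nodes, so the running time is polynomial.

Fix $u\in\mathcal U(n,P,S)$ and a corresponding cover. Since $\sum_{i\le j}1/r_i\le2/r_j$, for $j\le H$ we have
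$$\mathbb E[N_j]\le n+O(\log K)\,P/r_j,\qquad V_j\le\mathrm{vol}_n(r_j).$$

**Levels $j<H$.** Here $\mathrm{vol}_n(r_j)\ge2$, so
$$\mathbb E\big[\min\{S,N_{j+1}\}\big]\,\mathrm{vol}_n(r_j)=O(\log K)\,G .$$
Sort these levels into $O(\log K)$ classes according to $\lfloor\log_2\mathrm{vol}_n(r_j)\rfloor$. The count $N_j$ is nondecreasing in $j$. Within a class, $\min\{S,N_{j+1}\}\mathrm{vol}_n(r_j)$ is therefore at most twice its value at the finest level. The maximum over $j<H$ thus has expectation $O(\log^2K)\,G$.

**Level $H$.** This term is at most $S\min\{n,K\}$. If $n\ge2$, it is at most $2G$, by taking $r=0$. If $n=1$, we may replace $S$ in the cover by $\min\{S,1+\lfloor P/r_{\min}\rfloor\}$. This is at most $G$, by taking $r=r_{\min}$.

Hence $\mathbb E[\mathcal C(u)]=O(\log^2K)\,G$. Theorem 1 and Jensen's inequality complete the proof. ∎

## C Proof of Theorem 3

The next lemma is the change-of-measure argument of Auer et al. (2002), repeated over disjoint windows.

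**Lemma 7.** *Let $k\ge2$, $\tau\ge1$ and $0<\varepsilon\le\min\{1/4,\sqrt{k/(32\tau)}\}$. Let $\phi_1,\dots,\phi_k$ be nonnegative functions on the arms, with disjoint supports and maximum $\varepsilon$. Fix $B$ disjoint windows of $\tau$ consecutive rounds. In each window let the Bernoulli means be $1/2+\phi_i$, with $i$ chosen uniformly and independently. Outside the windows let all means be $1/2$. Then every algorithm has average dynamic regret at least $B\tau\varepsilon/4$.*

*Proof.* Fix a window and the choices in the other windows. Let $\mathbb P_i$ be the law of the history up to the end of the window under choice $i$. Let $\mathbb P_0$ be this law when all means in the window are $1/2$. Let $n_i$ count the pulls in the support of $\phi_i$ during the window.

For $0\le x\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac12+x))\le4x^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le4\varepsilon^2\,\mathbb E_0[n_i]$. By Pinsker's inequality, Jensen's inequality and $\sum_in_i\le\tau$,
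$$\frac1k\sum_i\frac{\mathbb E_i[n_i]}\tau\le\frac1k+\varepsilon\sqrt{\frac{2\tau}k}\le\frac34 .$$
Under choice $i$, each pull outside the support of $\phi_i$ costs $\varepsilon$. Summing over the windows proves the lemma. ∎

Fix $r\ge0$ with $k=\mathrm{vol}_n(r)\ge2$. Take $n$ sets of diameter at most $r$ whose union has $k$ arms. Let
$$B=\min\big\{T,\ S,\ \max\{n,\,1+\lfloor P/r\rfloor\}\big\},\qquad\tau=\lfloor T/B\rfloor .$$
Apply Lemma 7 to $B$ consecutive windows, with the largest permitted $\varepsilon$ and with each $\phi_i$ supported on one of the $k$ arms. Some resulting instance has $R^*=\Omega(\min\{T,\sqrt{kBT}\})$.

The sequence of raised arms, continued through any leftover rounds, is optimal and has at most $B\le S$ segments. If $B\le n$, stationary pointers cover it. Otherwise keep one pointer in each of the $n$ sets, with one of them starting at the first raised arm. Each later window needs a move of length at most $r$, so the total distance is at most $(B-1)r\le P$. In both cases the sequence belongs to $\mathcal U(n,P,S)$.

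Either $B=T$ or $B\ge\frac12\min\{S,n+P/r\}$. Choosing $r$ to attain at least half the supremum that defines $G$ proves the theorem. ∎

## D Proof of Theorem 4

**Upper bound.** We may assume $(T/(1+P))^{1/(d+2)}\ge2$, since otherwise the bound is trivial. For each power of two $k$ with $2\le k\le T^{1/(d+2)}$, let $\mathcal A_k$ be the set of centres of the $k^d$ cubes of side $1/k$. Give each $\mathcal A_k$ the random hierarchy of Appendix B. Take $L=\lceil10^4\log_2(T^2)\rceil$ for all of them.

The improver picks one of these fewer than $L$ grids uniformly at random, and runs Algorithm 2 on it. We boost this improver with $\theta=L^{-4}$.

Given $u$, choose $k$ with $k\le(T/(1+P))^{1/(d+2)}<2k$. Define $u'\in\mathcal A_k^T$ as follows. It starts at a grid point nearest to $u_1$. It moves to a grid point nearest to $u_t$ whenever its distance from $u_t$ exceeds $1/k$.

Between two such roundings, $u$ travels a distance $x>1/(2k)$, and $u'$ jumps by at most $x+1/k\le3x$. So $u'$ has path length at most $3P$. By the Lipschitz property, $R(u)\le R(u')+T/k$.

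A subset of $\mathcal A_k$ of diameter $j/k$, where $1\le j<k$, has at most $(j+1)^d$ points. Hence $\kappa\le2k^d$, and Appendix B gives $\mathbb E[\mathcal C(u')]=O(L^2)\,k^d(1+P)$.

By Lemma 6, every grid has gain at least $-5T^{(d+1)/(d+2)}$. Given the hierarchies, the combined improver therefore has gain at least
$$L^{-4}R_y(u')-L^6\sqrt{\mathcal C(u')T}-5T^{\frac{d+1}{d+2}}$$
on every instance. Lemma 1 now yields
$$R(u)\le\frac Tk+\mathrm{polylog}(T)\Big(\sqrt{k^d(1+P)T}+T^{\frac{d+1}{d+2}}\Big),$$
which is the stated bound.

**Lower bound.** If $P<4$, use one window of length $\tau=T$. Otherwise let $\tau=\lceil T/P\rceil\le T/2$. Use $\lfloor T/(2\tau)\rfloor$ windows, each preceded by $\tau$ rounds in which all means are $1/2$. In both cases the windows cover at least $T/4$ rounds.

Let $k=\max\{2,\lceil\tau^{1/(d+2)}\rceil\}$ and $\varepsilon=1/(6k)$. Apply Lemma 7 to the $k^d$ functions $\phi_a(x)=(\varepsilon-\|x-a\|_\infty)_+$, where $a$ ranges over the centres of the cubes of side $1/k$. These functions are $1$-Lipschitz and have disjoint supports. Also $\varepsilon\le\sqrt{k^d/(32\tau)}$, because $k^{d+2}\ge\tau$. Some resulting instance has
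$$R^*=\Omega\big(T\tau^{-1/(d+2)}\big)=\Omega\Big((1+P)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\Big).$$

Between windows every arm is optimal. A sequence of optimal arms can therefore travel from one peak to the next at speed at most $1/\tau\le P/T$. With a single window it need not move at all. ∎
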